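# Federated Learning over Multi-Factor Domains: Efficient Recovery of Diverse Fixed-Rank Heads at the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated learning trains a shared encoder and one head per domain. If a domain is a combination of $q$ factors with $n$ levels each, most of the $n^q$ domains have no data. We study the model in which the heads form a tensor of CP rank $R$ and the observed domains are uniformly random. About $n\log n$ domains determine such a tensor, but known general polynomial-time methods need about $n^{q/2}$.

We close this gap when $q\ge3$, the rank and the head dimension are fixed, and the level embeddings have bounded eighth moments and do not concentrate near any quadric cone. Given exact heads on the observed domains, our polynomial-time algorithm converges linearly to all $n^q$ heads as soon as they are identifiable, with probability tending to one. Given $(1+\varepsilon)n\log n$ domains, it tolerates a small constant error in every observed head. In particular, a fixed-rank real tensor with Gaussian factors can be completed in polynomial time from $n\log n+(R-1)n\log\log n+O_P(n)$ uniformly random exact entries, which is optimal.

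## 1 Introduction

Federated learning (FL) lets institutions such as hospitals train a model together while their records stay local. Zhong et al. [1] model each client's data as a mixture of known domains. Their method, FedDAR, learns a common encoder and a separate head for each domain. Its guarantee requires data from every domain, and they leave domains described by several factors to future work.

Several factors change the problem. Suppose a domain is a combination of patient group, scanner and protocol. With $q$ factors of $n$ levels there are $n^q$ domains, and a federation sees few of them. Serving the others requires heads for domains that no client has encountered.

A standard approach assumes that the heads form a low-rank tensor [5, 6]. For scalar heads this is tensor completion, which has a well-known gap. Generic tensors of fixed rank are determined by about $n\log n$ random entries [13], whereas polynomial-time guarantees require about $n^{q/2}$ [7–12]. The gap is usually explained by the hardness of random XOR problems [8]. We show that it disappears when the levels of each factor are diverse and every observed head is accurate. Pooling a domain's samples across clients, as FedDAR does, supplies this accuracy.

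**Our Contributions.** We fix $q\ge3$, the rank and the head dimension. We assume uniformly random observed domains, and level embeddings that have bounded eighth moments and do not concentrate near a quadric cone. Our algorithm, *FedMSR*, recovers the **m**agnitudes of the embeddings, then their **s**igns, and then **r**efines them. The following hold with probability tending to one.

- With exact observed heads, FedMSR succeeds from the first moment at which the heads are identifiable. This happens after $(1+o(1))n\log n$ domains.
- With $(1+\varepsilon)n\log n$ domains, it tolerates a small constant error in each observed head. For Gaussian linear regression in $\mathbb R^d$ with bounded embeddings, $O(\log n+d/n)$ samples per observed domain therefore give any prescribed constant accuracy on all $n^q$ domains.
- The assumptions cover Gaussian factors, and arbitrary bounded factors after a Gaussian perturbation of fixed size. To our knowledge, no polynomial-time algorithm was known to complete Gaussian tensors of rank $R\ge2$ from $n^{q/2-\Omega(1)}$ uniform entries.

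## 2 Related work

**Shared Representations.** FedRep [2] and FedDAR [1] learn a linear encoder by alternating updates. Sharper rates for the encoder appear in [3, 4]. These methods fit each head from its own data. Multilinear multi-task learning [5, 6] imputes missing heads through tensor structure.

**Tensor Completion.** Alternating, spectral and sum-of-squares methods work with roughly $n^{q/2}$ uniform entries [7–12]. Hamaguchi and Tanigawa [13] prove generic identifiability from $n\log n+(R+o(1))n\log\log n$ entries, without an efficient algorithm. Nearly linear sample sizes were known in three other settings: i) adaptive or designed sampling [14, 15]; ii) side information correlated with every factor [16]; iii) rank one, where the sign of an entry is a linear equation over $\mathbb F_2$ [12, 17]. The third is closest to our work. At higher rank the sign of an entry gives no such equation, and our main task is to produce equations that are all correct.

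We also borrow subspace enumeration [18], the peeling of a random graph to a core [19], spectral initialization followed by local descent [20], and Jennrich's diagonalization argument [21].

**Hardness.** The reduction of Barak and Moitra [8] concerns noise large enough to flip signs, which we exclude. Exact completion also appears hard without diversity. The outputs of Goldreich's generator with a $q$-bit predicate are entries of a tensor of rank at most $2^q$ with $\pm1$ factors, and suitable predicates are conjectured to be secure at polynomial stretch [22].

## 3 Problem: Domain-mixed FL with Multi-Factor Domains

**Notations.** Factor $j\in[q]$ has a set $V_j$ of $n$ levels, and $V$ is the disjoint union of these sets. A domain is a tuple $m\in V_1\times\dots\times V_q$, which we also treat as a set of $q$ levels. We write $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm.

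**Problem Formulation.** Each client holds a mixture of domains, and each sample carries its domain label. In domain $m$ we have $\mathbb E[y\mid x]=x^\top B^*w_m$, where $B^*\in\mathbb R^{d\times k}$ has orthonormal columns. Each level $v$ has an embedding $a_v\in\mathbb R^R$, and

$$w_m=Uz_m,\qquad z_m=a_{m_1}\odot\dots\odot a_{m_q},\qquad U=[u_1,\dots,u_R]\in\mathbb R^{k\times R}. \tag{1}$$

The federation observes independent uniform domains $m^1,\dots,m^N$. For each one the server obtains a *report* $\tilde w^t$ with $\|\tilde w^t-w_{m^t}\|\le\eta$. The goal is to estimate every head. The case $k=1$ is tensor completion.

For $v\in m$, let $z_{m\setminus v}$ be the product in (1) with $a_v$ omitted. Put $P_{m,v}=U\operatorname{diag}(z_{m\setminus v})$, so that $w_m=P_{m,v}a_v$. Define

$$H_v(N)=\sum_{t\le N:\ v\in m^t}P_{m^t,v}^\top P_{m^t,v},\qquad N^*=\min\{N: H_v(N)\succ0\text{ for all }v\}. \tag{2}$$

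Before time $N^*$, some embedding is undetermined even if all other parameters are revealed.

### 3.1 Comparison with Prior Approaches

Consider $q=3$, $k=1$, $R=2$, $U=(1,1)$, standard Gaussian embeddings and $N\asymp n\log n$.

**Separate heads:** FedDAR fits the $N$ observed domains and gives no head for the others.

**Pooling:** Averaging $w_m$ over the third factor would give a matrix problem. However, the embeddings have mean zero, so the average nearly vanishes.

**Unfolding:** Spectral methods on an unfolding compare observed domains that share two levels. There are only $O(\log^2n)$ such pairs.

**FedMSR:** The average of $w_m^2$ over the third factor is about $\sum_r a_{m_1,r}^2a_{m_2,r}^2$. This low-rank matrix can be estimated, and it carries the magnitudes $|a_{v,r}|$. Given the magnitudes, $w_m$ is one of four numbers $\pm|z_{m,1}|\pm|z_{m,2}|$, which are usually well separated. One report then reveals the sign of each rank-one term, and each sign is a parity equation.

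## 4 Proposed Method: FedMSR

### 4.1 Algorithm Overview

The clients produce one report per observed domain. The server splits the reports into batches and runs Algorithm 1. Appendix A specifies each step and its thresholds.

> **Algorithm 1: FedMSR**
> 1. **Magnitudes.** From the squared norms of the reports, compute a constant-size list of guesses for $U$ and all $|a_{v,r}|$.
> 2. **Screening.** For each guess, discard the levels whose reports it fails to explain up to signs.
> 3. **Signs.** Decode the unambiguous reports and solve the resulting equations over $\mathbb F_2$.
> 4. **Selection.** Keep the model that best predicts a fresh batch. Normalize it and screen again, now with signs fixed.
> 5. **Refinement** (exact reports only). Run clipped gradient steps on a well-sampled core of levels.
> 6. **Completion.** Fit individual levels by least squares.

### 4.2 Local Updates at Clients

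For the first $n$ observed domains, clients send their sums of $yx$, from which the server computes an encoder $\hat B$. For each later domain, they send their sums of $\hat B^\top xx^\top\hat B$ and $y\hat B^\top x$. A client may hold arbitrarily few samples of a domain.

### 4.3 Aggregation at Server

The server adds these statistics and solves for each domain's least-squares head. This is the second-order aggregation of [1], and its output is the report.

Step 6 applies the same operation to a level. Let $\hat P_{m,v}$ be computed from the current estimates of the other parameters. The server sets

$$\hat a_v=\hat H_v^{-1}\sum\hat P_{m,v}^\top\tilde w,\qquad \hat H_v=\sum\hat P_{m,v}^\top\hat P_{m,v}. \tag{3}$$

The sums run over a chosen set of observations $(m,\tilde w)$ with $v\in m$.

### 4.4 Theoretical Result of FedMSR

**Theorem 4.1 (Recovery at the threshold, informal).** *Fix $q\ge3$, $R$ and $k$. Suppose the model is normalized and its embeddings do not concentrate near a quadric cone (Assumptions A.1 and A.2). With probability tending to one over uniformly drawn domains, $N^*=(1+o(1))n\log n$. Given any $N\ge N^*$ exact reports, Algorithm 1 converges linearly to all heads, at polynomial cost. Given $(1+\varepsilon)n\log n$ reports, it is stable under sufficiently small constant errors.*

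**Remark.** Gaussian elimination can fail because of one wrong equation, and the spectral step leaves a small fraction of the levels wrong. Screening reconciles the two. With high probability it removes *every* level with a substantial error, using only $\kappa n\log n$ observations for an arbitrarily small constant $\kappa$.

## 5 Conclusions

For diverse heads of fixed CP rank and exact reports, uniformly sampled multi-factor domains have no gap between identifiability and efficient recovery. The number of domains needed is determined by the least observed level.

The result has three limitations: i) it is asymptotic in $n$, and the enumeration in Step 1 grows at least exponentially with the rank, so we make no claim of practicality; ii) every report must be accurate; iii) diversity excludes discrete embeddings when $R\ge2$, as well as purely additive models. Growing rank and non-uniform sampling remain open.

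## A FedMSR for Heads of Fixed Rank

### A.1 Setup

**Assumption A.1 (Normalization).** For all $r$ and $j$, we have $1/K\le\|u_r\|\le K$ and $\frac1n\sum_{v\in V_j}\|a_v\|^8\le K$.

**Assumption A.2 (Level diversity).** There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that

$$\#\{v\in V_j:\ |a_v^\top Qa_v|\le t\}\le\omega(t)\,n$$

for every $j$, every symmetric $Q$ with $\|Q\|_F=1$, and every $t\ge1/n$.

The quantities $q\ge3,R,k,K,\omega$ are fixed and known, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over instances. Report errors are arbitrary, except that each $m^t$ is independent of all earlier domains and reports. We count real arithmetic operations and charge $O(n^3)$ for an SVD.

Constants $c,C>0$ may depend on the fixed quantities and on parameters already chosen in an argument. They never depend on $n$ or on parameters chosen later.

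### A.2 Recovery Analysis

**Theorem A.3 (Exact reports).** *Suppose Assumptions A.1 and A.2 hold and $\eta=0$. Let $\lambda^*=\min\{1,\min_v\lambda_{\min}(H_v(N^*))\}$. Then w.h.p.:*

*(a) $N^*=(1+o(1))n\log n$. For $N<N^*$, another model of the form (1) has the same observed heads and a different unobserved head.*

*(b) For all $N\ge N^*$, $\xi\in(0,1)$ and $\ell\ge C\log(n/(\xi\lambda^*))$, Algorithm 1 with $\ell$ refinement steps returns a model with $\max_m\|\hat w_m-w_m\|\le\xi$. It uses $O(n^3\log n+\ell n\log n)$ operations.*

**Theorem A.4 (Inexact reports).** *Suppose Assumptions A.1 and A.2 hold. For all $\varepsilon,\delta>0$ there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $N\ge(1+\varepsilon)n\log n$, then w.h.p. Algorithm 1 returns, in $O(n^3\log n)$ operations, a model with*

$$\|\hat w_m-w_m\|\le\delta\prod_{v\in m}(1+\|a_v\|)\qquad\text{for every domain }m.$$

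**Corollary A.5 (Tensor completion).** *Let $k=1$, $U=(1,\dots,1)$ and $\eta=0$. Let $a_v=\bar a_v+\rho g_v$, where the $\bar a_v$ are arbitrary vectors of norm $O(1)$, $\rho>0$ is fixed, and the $g_v$ are independent standard Gaussian vectors. Then almost surely $N^*$ is the first time that every slice contains $R$ distinct observed entries, and*

$$N^*=n\log n+(R-1)n\log\log n+O_P(n).$$

*W.h.p., from these $N^*$ entries Algorithm 1 recovers the tensor to entrywise accuracy $\xi$ in time polynomial in $n$ and $\log(1/\xi)$.*

**Corollary A.6 (Federated regression).** *Suppose Assumptions A.1 and A.2 hold and $\|a_v\|\le K$ for all $v$. In domain $m$, let $x\sim\mathcal N(0,I_d)$ and $y=x^\top B^*w_m+\mathcal N(0,\sigma^2)$. Fix $\sigma\ge0$ and $\varepsilon,\delta>0$. Suppose each of $(1+\varepsilon)n\log n$ uniform domains has $L\ge C(\log n+d/n)$ independent samples, divided arbitrarily among the clients. Then w.h.p. $\max_m\|\hat B\hat w_m-B^*w_m\|\le\delta$.*

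**Sample complexity:** Corollary A.6 uses $O(n\log^2n+d\log n)$ samples in total to serve $n^q$ domains. The number of factors affects only the constant.

### A.3 Proof of Theorems A.3 and A.4

A *batch of rate $\kappa$* consists of the next $\mathrm{Poisson}(\kappa n\log n)$ observations, with its size drawn privately by the algorithm. Given the earlier batches, the multiplicities of the domains in a batch are independent Poisson variables. We always condition on the earlier batches.

A *model* is a pair $(\hat U,(\hat a_v)_v)$, and it defines $\hat z_m$ and $\hat w_m$ through (1). Let $\mathcal S$ be one of the two groups $\{\pm1\}^R$ and $\{\mathbf 1\}$, and put

$$\operatorname{err}(v)=\min_{s\in\mathcal S}\|s\odot\hat a_v-a_v\|.$$

A model is *$(\alpha,\mathcal S)$-close* if $\|\hat U-U\|_F\le\alpha$ and $\operatorname{err}(v)\le\alpha$ for all but $\alpha n$ levels.

#### A.3.1 Two basic estimates

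**Lemma A.7.** *(a) For every $\beta>0$ there is $t>0$ such that the following holds. Let $h\in\mathbb R^R$, and let $z$ be the entrywise product of independent uniform embeddings from a nonempty set of factors. Then $\mathbb P(\|U(h\odot z)\|<t\|h\|)\le\beta$.*

*(b) If $S\subseteq V_j$ and $|S|\ge n/2$, then $\frac1n\sum_{v\in S}(a_v^\top Qa_v)^2\ge c\|Q\|_F^2$ for symmetric $Q$, and $\frac1n\sum_{v\in S}a_va_v^\top\succeq cI$.*

*Proof.* Fix $s\in(0,1)$. For a unit vector $y$, Assumption A.2 with $Q=yy^\top$ gives

$$\mathbb P_{v\in V_j}\big(|\langle y,a_v\rangle|\le s\big)\le\omega(s^2). \tag{4}$$

Choose $r$ with $|h_r|\ge\|h\|/\sqrt R$. Write $z=a\odot z'$, where $a$ is one of the embeddings. Then $\langle u_r,U(h\odot z)\rangle=\langle y,a\rangle$ for a vector $y$ that is independent of $a$ and has $|y_r|=\|u_r\|^2|h_rz'_r|$.

By (4), except with probability $q\omega(s^2)$, we have both $|z'_r|\ge s^{q-1}$ and $|\langle y,a\rangle|\ge s\|y\|$. In that case $\|U(h\odot z)\|\ge s^q\|h\|/(K\sqrt R)$. Taking $s$ small proves (a).

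For (b), choose $t$ with $\omega(t)\le1/4$. If $\|Q\|_F=1$, at least $n/4$ levels in $S$ have $|a_v^\top Qa_v|>t$. The case $Q=yy^\top$ gives the second claim. ∎

**Lemma A.8.** *Fix a function $f$ on domains with $|f|\le1$, and factors $j\ne j'$. For a batch of rate $\kappa$, let $X_{vv'}$ be the sum of $f(m)$ over observations containing $v\in V_j$ and $v'\in V_{j'}$. W.h.p. $\|X-\mathbb EX\|\le(\log n)^{3/4}$, and every level lies in at most $C\log n$ observations.*

*Proof.* Let $D$ be the largest number of observations containing one level. Let $\mu$ be the largest number containing one pair $(v,v')$. The individual counts are Poisson with means $\kappa\log n$ and $\kappa\log n/n$. Their tails give $D\le C\log n$ w.h.p., $\mathbb ED\le C\log n$ and $\mathbb E\mu\le C$.

We use the following bound [23, Theorem 3.1]. For a fixed $n\times n$ matrix $b$ and independent standard Gaussians $g_{vv'}$,

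$$\mathbb E\|(g_{vv'}b_{vv'})\|\le C\big(\bar\sigma+\max|b_{vv'}|\sqrt{\log n}\big),$$

where $\bar\sigma$ is the largest Euclidean norm of a row or column of $b$.

The entries of $X$ are independent, so Gaussian symmetrization gives

$$\mathbb E\|X-\mathbb EX\|\le C\,\mathbb E\big(\sqrt{\mu D}+\mu\sqrt{\log n}\big)\le C\sqrt{\log n}.$$

Markov's inequality completes the proof. ∎

#### A.3.2 Analysis of the magnitudes

**Lemma A.9.** *Fix $\kappa,\alpha>0$, and let $\eta$ be a small enough constant. From one batch of rate $\kappa$ we can compute $O(1)$ models, one of which is w.h.p. $(\alpha,\{\pm1\}^R)$-close.*

*Proof.* For each $j$ choose some $j'\neq j$. Give functions on levels the norm $\|h\|_n^2=\frac1n\sum_vh(v)^2$. For $v\in V_j$ and $v'\in V_{j'}$, define

$$S_{vv'}=\frac1n\mathbb E\big[\|w_m\|^2\mid v,v'\in m\big]=\frac1n\sum_{r,s}\Gamma_{rs}\,a_{v,r}a_{v,s}\,a_{v',r}a_{v',s},$$

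where $\Gamma_{rs}=\langle u_r,u_s\rangle\prod_{l\ne j,j'}\mathbb E_{v\in V_l}[a_{v,r}a_{v,s}]$. The matrix $S$ has rank at most $R^2$.

By Lemma A.7(b), $\Gamma_{rr}\ge c$, and the distinct quadratic monomials have Gram matrix at least $cI$ on $V_{j'}$. Let $g_r$ be the dual basis function for the monomial $a_{v',r}^2$, divided by $\Gamma_{rr}$. Then

$$\|g_r\|_n\le C,\qquad (Sg_r)(v)=a_{v,r}^2. \tag{5}$$

We estimate $S_{vv'}$ by summing $\min(\|\tilde w\|^2,\Lambda)$ over the observations containing $v$ and $v'$, and dividing by $\kappa\log n$. The error in operator norm has three parts.

- Truncation contributes at most $(\mathbb E\|w_m\|^8)^{1/2}/\Lambda\le C/\Lambda$, even in Frobenius norm.
- Sampling contributes $o(1)$, by Lemma A.8.
- Report errors change each summand by at most $2\sqrt\Lambda\,\eta$. By entrywise domination and Lemma A.8 with $f=1$, they contribute at most $3\sqrt\Lambda\,\eta$.

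Let $\hat S$ be the best rank-$R^2$ approximation of this estimate, which at most doubles the error. For any $\zeta>0$, taking $\Lambda$ large and then $\eta$ small gives $\|\hat S-S\|\le\zeta$ w.h.p.

Take a $\zeta$-net of a ball of sufficiently large constant radius in the range of $\hat S$. It has constant size. By (5), it contains a function $h$ within $C\zeta$ of $v\mapsto a_{v,r}^2$. Setting $\hat a_{v,r}=\sqrt{\max(h(v),0)}$ gives

$$(\hat a_{v,r}-|a_{v,r}|)^2\le|h(v)-a_{v,r}^2|.$$

List all choices of $h$ for the $qR$ pairs $(j,r)$, together with all $\hat U$ in an $\alpha$-net of the matrices allowed by Assumption A.1. For small $\zeta$, Markov's inequality shows that one listed model is close. ∎

#### A.3.3 Analysis of the screening step

Given a model and a batch of rate $\kappa$, call an observation $(m,\tilde w)$ *consistent* if $\|\hat a_v\|\le T$ for all $v\in m$ and

$$\min_{s\in\mathcal S}\|\hat U(s\odot\hat z_m)-\tilde w\|\le\sqrt\alpha.$$

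Screening returns the set $G$ of levels that lie in at least $\frac\kappa2\log n$ consistent observations.

**Lemma A.10.** *For all $\kappa,\beta>0$ there is $T$ such that, for every $\tau>0$ and all small enough $\alpha$, the following holds. If the model is $(\alpha,\mathcal S)$-close and $\eta\le\alpha$, then w.h.p. $|V\setminus G|\le\beta n$, and every $v\in G$ has $\|\hat a_v\|\le T$ and $\operatorname{err}(v)\le\tau$.*

*Proof.* Choose $\gamma\le\min(\beta,1)/4$ with $(4e\gamma)^{\kappa/2}\le e^{-2}$. Choose $T$ so that at most $\gamma n/2$ levels have $\|a_v\|>T-1$. Call $v$ *sound* if $\|a_v\|\le T-1$ and $\operatorname{err}(v)\le\alpha$. For $\alpha\le\gamma/2$, at most $\gamma n$ levels are unsound.

An observation whose levels are all sound has residual at most $C\alpha+\eta\le\sqrt\alpha$, so it is consistent. A sound level lies in a Poisson number of such observations, with mean at least $\frac34\kappa\log n$. It is therefore kept with probability $1-o(1)$. Hence w.h.p. $|V\setminus G|\le\gamma n+o(n)$.

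Now fix $v$ with $\|\hat a_v\|\le T$ and $\operatorname{err}(v)>\tau$. Suppose that an observation through $v$ is consistent and that its other levels are sound. Since $\mathcal S$ is a group, some $s\in\mathcal S$ satisfies

$$\big\|U\big((s\odot\hat a_v-a_v)\odot z_{m\setminus v}\big)\big\|\le\sqrt\alpha+C\alpha+\eta\le2\sqrt\alpha .$$

Each vector $s\odot\hat a_v-a_v$ has norm greater than $\tau$. Apply Lemma A.7(a) with failure probability $2^{-R}\gamma$. For small $\alpha$, the display can hold for at most a fraction $\gamma$ of the domains through $v$. At most a further fraction $\gamma$ contain another unsound level.

Thus, whatever the report errors, the consistent count of $v$ is at most a Poisson variable of mean $2\gamma\kappa\log n$. It reaches $\frac\kappa2\log n$ with probability at most $(4e\gamma)^{(\kappa/2)\log n}\le n^{-2}$. A union bound removes all such $v$. ∎

#### A.3.4 Analysis of the signs

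Call a model *$\delta$-predictive* if $\|\hat w_m-w_m\|\le\delta$ for at least a fraction $1-\delta$ of all domains.

**Lemma A.11.** *Fix $\kappa,\delta>0$, and let $\eta$ be a small enough constant. From four batches of rate $\kappa$ we can compute a model that is w.h.p. $\delta$-predictive.*

*Proof.* Put $\beta=\delta/4$. By Lemma A.7(a), there is $t\le\delta$ such that, outside a fraction $\beta$ of the domains, the $2^R$ points $U(s\odot z_m)$ with $s\in\{\pm1\}^R$ are pairwise at least $2t$ apart.

Take $T$ from Lemma A.10. Then choose $\tau$, $\alpha\le\tau$ and $\eta\le\min(\alpha,t/8)$ small, in that order. Apply Lemma A.9 to the first batch, and screen every candidate on the second with $\mathcal S=\{\pm1\}^R$.

Consider a close candidate. For each $v\in G$, fix signs $s_v$ with $\|s_v\odot\hat a_v-a_v\|\le\tau$. Let $s_m=\bigodot_{v\in m}s_v$. For all $m\subseteq G$ and all $s$,

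$$\|\hat U(s\odot\hat z_m)-U(s\odot s_m\odot z_m)\|\le C\tau\le t/8. \tag{6}$$

Call $m\subseteq G$ *decodable* if the points $\hat U(s\odot\hat z_m)$ are pairwise at least $t$ apart. The algorithm can check this. By (6), at least a fraction $1-2\beta$ of all domains are decodable.

For every decodable observation, the point with $s=s_m$ is within $t/4$ of the report. It is therefore the unique nearest point, so the algorithm finds $s_m$ without error.

For each decodable observation in the third batch, impose the equation $\bigodot_{v\in m}\hat s_v=s_m$. This is a linear system over $\mathbb F_2$ in $qRn$ unknowns, and the signs $s_v$ solve it. Compute any solution.

An assignment that violates the equations of more than $\beta n^q$ decodable domains survives with probability at most $e^{-\beta\kappa n\log n}$. There are only $2^{qRn}$ assignments, so w.h.p. no such assignment survives. By (6), the model with embeddings $\hat s_v\odot\hat a_v$ then has error at most $\delta/8$ on a fraction $1-3\beta$ of all domains.

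Run this procedure for every candidate, dropping those whose system has no solution. Return the model with the fewest residuals above $\delta/2$ in the fourth batch. The model just constructed has such residuals on at most a fraction $3\delta/4+o(1)$ of the batch. A model that is not $\delta$-predictive has them on at least a fraction $\delta-o(1)$. The list has constant size, so w.h.p. no such model is returned. ∎

#### A.3.5 From predictions to parameters

A *rescaling* multiplies coordinate $r$ of every embedding in $V_j$ by some $\lambda_{jr}\ne0$, and divides $u_r$ by $\prod_j\lambda_{jr}$. Rescalings and permutations of the $R$ components preserve all heads.

**Lemma A.12.** *For every $\alpha>0$ there is $\delta>0$ such that every $\delta$-predictive model is $(\alpha,\{\mathbf1\})$-close after a permutation and a rescaling.*

*Proof.* Call a domain *bad* if its prediction error exceeds $\delta$. Draw $R$ independent uniform *anchor* levels from each factor. Let $A_j$ and $\hat A_j$ be the $R\times R$ matrices whose rows are their true and estimated embeddings. Call a level *spoiled* if it forms a bad domain with some anchors of the other factors. Consider three events.

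- All $\|A_j\|$ and $\|A_j^{-1}\|$ are at most $C$. This has probability at least $3/4$, by the moment bound and by (4) applied to a normal of the span of the preceding rows.
- No domain made of anchors is bad. This has probability at least $1-R^q\delta$.
- At most $4qR^{q-1}\delta n$ levels are spoiled. This has probability at least $3/4$, by Markov's inequality.

Fix anchors for which all three hold. We claim that, after a permutation and a rescaling, $\hat U$ and the $\hat A_j$ are within $\psi(\delta)$ of $U$ and the $A_j$, where $\psi(\delta)\to0$ as $\delta\to0$.

By compactness, it suffices to consider a sequence with $\delta\to0$ along which $U$ and the $A_j$ converge. We use the same symbols for their limits. The estimated anchor tensors then converge to $\sum_ru_r\otimes A_1e_r\otimes\dots\otimes A_qe_r$.

Since $q\ge3$, the tensors $u_r\otimes A_3e_r\otimes\dots\otimes A_qe_r$ are linearly independent. Contracting these modes with two suitable functionals gives matrices $M_i=A_1D_iA_2^\top$. Here the $D_i$ are diagonal, $D_2$ is invertible, and $D_1D_2^{-1}$ has distinct entries.

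The same contractions of the estimates give $\hat M_i=\hat A_1\hat D_i\hat A_2^\top\to M_i$. Eventually $\hat M_2$ is invertible, so the columns of $\hat A_1$ form an eigenbasis of $\hat M_1\hat M_2^{-1}$. The limit has simple eigenvalues. Hence $\hat A_1\to A_1$ after a permutation and a rescaling.

Applying $\hat A_1^{-1}$ to the first factor shows that each $\hat u_r\otimes\hat A_2e_r\otimes\dots\otimes\hat A_qe_r$ converges to its nonzero true value. Its factors therefore converge after rescaling. This proves the claim.

Finally, let $v\in V_j$ be unspoiled. The map $h\mapsto\sum_rh_r\,u_r\otimes\bigotimes_{l\ne j}A_le_r$ has least singular value at least $c$. Its estimated version differs from it by $C\psi(\delta)$ in norm. The true image of $a_v$ and the estimated image of $\hat a_v$ differ by at most $C\delta$. Therefore

$$\|\hat a_v-a_v\|\le C\big(\delta+\psi(\delta)\|a_v\|\big).$$

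The moment bound completes the proof. ∎

**Proposition A.13 (Steps 1–4).** *For all $\kappa,\beta>0$ there is $T$ such that, for every $\tau>0$ and all small enough $\eta$, five batches of rate $\kappa$ w.h.p. give a model and a set $G$ with*

$$|V\setminus G|\le\beta n,\qquad\|\hat U-U\|_F\le\tau,\qquad \|\hat a_v\|\le T\ \text{ and }\ \|\hat a_v-a_v\|\le\tau\quad(v\in G). \tag{7}$$

*Here the true parameters have been permuted, and rescaled by factors whose absolute values lie in an interval $[c,C]$ that depends only on the fixed quantities.*

*Proof.* Take the model from Lemma A.11. Rescale it so that $|\hat a_{v,r}|$ has median one over $v\in V_j$, for each $j$ and $r$. By Lemma A.12, a permutation and some rescaling $(\lambda_{jr})$ make it $\alpha$-close, with $\alpha$ as small as we wish.

By (4) and the moment bound, nine tenths of the values $|a_{v,r}|$ lie in a fixed interval $[c,C]$. For small $\alpha$, the medians above were therefore nonzero, and $|\lambda_{jr}|\in[c/2,2C]$.

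Apply the inverse permutation and rescaling to the truth instead. Assumptions A.1 and A.2 continue to hold, with constants that do not depend on $\alpha$. Our model is now $(C\alpha,\{\mathbf 1\})$-close. Screen it on the fifth batch and apply Lemma A.10. ∎

#### A.3.6 Analysis of the refinement

**Lemma A.14.** *Let $\eta=0$, and suppose (7) holds with $\beta\le1/4$ and $\tau$ small enough. One batch of rate $\kappa$ w.h.p. gives a core $G'\subseteq G$ with $|G\setminus G'|=o(n)$, and an iteration with the following property. Each step costs $O(n\log n)$. After $\ell$ steps, the errors in $U$ and in every $a_v$ with $v\in G'$ are at most $C\sqrt n(1-c)^\ell$. The truth is rescaled once, by factors $1+O(\tau)$.*

*Proof.* Write $\theta=(U,(a_v)_{v\in G})$ for a parameter vector, and $\hat\theta$ for the estimate in (7). Use the norm

$$|\Delta|^2=\|\Delta_U\|_F^2+\frac1n\sum_v\|\Delta_v\|^2 .$$

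Let $J_m$ be the Jacobian of $\theta\mapsto w_m(\theta)$ at $\hat\theta$. To fix the scalings, put $\varphi_{jr}(\Delta)=\frac1n\sum_{v\in G\cap V_j}\hat a_{v,r}\Delta_{v,r}$.

**Population bound.** We first show that

$$c|\Delta|^2\le n^{-q}\sum_{m\subseteq G}\|J_m\Delta\|^2+\sum_{j,r}\varphi_{jr}(\Delta)^2\le C|\Delta|^2. \tag{8}$$

The upper bound follows from $\|\hat a_v\|\le T$. For the lower bound, regard $\hat a_{\cdot,r}$ and $\Delta_{\cdot,r}$ as functions $\hat a^j_r$ and $\Delta^j_r$ on $G\cap V_j$, with the norm $\|\cdot\|_n$. By Lemma A.7(b) and (7), the functions $\hat a^j_1,\dots,\hat a^j_R$ have a dual basis $\phi^j_1,\dots,\phi^j_R$ of bounded norm.

Contract the tensor $(J_m\Delta)_m$ with $\phi_r^l$ in every factor $l\ne j$. At least two factors are contracted, and each term of the derivative perturbs at most one. All components other than $r$ therefore vanish, leaving

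$$\Big(\Delta_Ue_r+\hat u_r\sum_{l\ne j}\langle\phi^l_r,\Delta^l_r\rangle\Big)\otimes\hat a^j_r+\hat u_r\otimes\Delta^j_r .$$

This controls the part of $\Delta_r^j$ orthogonal to $\hat a_r^j$, while $\varphi_{jr}$ controls the parallel part. Once all $\Delta^l_r$ are controlled, the same display controls $\Delta_Ue_r$. This proves (8).

**The core.** Let $E$ be the observations of the batch that lie in $G$, and let $\bar N=\kappa n\log n$. The matrix $\sum_{m\in E}J_m^\top J_m$ has blocks indexed by $U$ and by the levels. The block means depend only on $\hat\theta$ and $G$. They can be computed one factor at a time, because the summands are products.

Fix a small $\zeta>0$. Let $Y_0$ be the set of levels $v$ whose $(v,v)$ or $(U,v)$ block differs from its mean by more than $\zeta\log n$. The entries have variance $O(\log n)$, so $|Y_0|=o(n)$ w.h.p.

Start from $Y=Y_0$. While some level outside $Y$ lies in more than $\zeta\log n$ observations of $E$ that meet $Y$, add it to $Y$. If $Y_0$ is empty, nothing is added. Otherwise, suppose $|Y|$ reaches $2|Y_0|$. Then pairs of levels in $Y$ occur together at least $\zeta|Y_0|\log n$ times. But Lemma A.8 with $f=1$ bounds this count by

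$$C\big(|Y|^2\log n/n+|Y|(\log n)^{3/4}\big)=o(|Y_0|\log n),$$

a contradiction. So the process stops with $|Y|=o(n)$. Put $G'=G\setminus Y$, and let $E'$ be the observations contained in $G'$.

**Sample bound.** Let $\Delta$ vanish on $Y$. Then $\bar N^{-1}\sum_{m\in E}\|J_m\Delta\|^2$ differs from the first sum in (8) by at most $(C\zeta+o(1))|\Delta|^2$, uniformly in $\Delta$. For the $(v,v)$ and $(U,v)$ blocks this follows from the definition of $Y_0$. For the blocks between two factors it follows from Lemma A.8. For the $(U,U)$ block it follows from Chebyshev's inequality.

The set $E\setminus E'$ has $o(\bar N)$ observations, and each core level lies in at most $\zeta\log n$ of them. Removing them costs another $(C\zeta+o(1))|\Delta|^2$.

Restrict the unknowns to $U$ and $G'$. Let $F(\theta)$ list the residuals $(w_m(\theta)-w_m)/\sqrt{\bar N}$ for $m\in E'$, followed by the values $\varphi_{jr}(\theta-\hat\theta)$. Let $J$ be the derivative of $F$ at $\hat\theta$. For small $\zeta$, we have shown that

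$$c_1|\Delta|\le\|J\Delta\|\le C_1|\Delta|.$$

**Contraction.** Rescale the truth by the factors

$$\lambda_{jr}=\frac{\sum_{v\in G'\cap V_j}\hat a_{v,r}^2}{\sum_{v\in G'\cap V_j}\hat a_{v,r}a_{v,r}}=1+O(\tau).$$

The resulting $\theta^*$ satisfies $F(\theta^*)=0$. For small $\tau$, it lies in the coordinatewise box of radius $\sqrt\tau$ around $\hat\theta$.

In this box, the Jacobian of each head differs from $J_m$ by $O(\sqrt\tau)$. Every level lies in $O(\log n)$ observations. Hence, for $\theta$ in the box,

$$\|F(\theta)-J(\theta-\theta^*)\|\le C\sqrt\tau\,|\theta-\theta^*|.$$

Starting from $\hat\theta$, replace $\theta$ by $\theta-C_1^{-2}J^*F(\theta)$ and clip to the box. Here $J^*$ is the adjoint for the norm $|\cdot|$. Clipping does not increase the distance to $\theta^*$. Each step therefore multiplies that distance by at most $1-c_1^2/C_1^2+C\sqrt\tau\le1-c$. Finally, $\|\Delta_v\|\le\sqrt n\,|\Delta|$. ∎

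#### A.3.7 Analysis of the completion step

Given a set $G$ and a batch, let $H_v^G$ be the sum of $P_{m,v}^\top P_{m,v}$ over observations through $v$ whose other levels lie in $G$.

**Lemma A.15.** *Let $0<\kappa'<(1-2\beta)\kappa$. Suppose $|V\setminus G|\le\beta n$ and $\|a_v\|\le T+1$ on $G$. There is $c_0>0$ such that, for a fresh batch of rate $\kappa$ and each $v\in V$,*

$$\mathbb P\big(\lambda_{\min}(H_v^G)<c_0\log n\big)\le Cn^{-\kappa'}.$$

*Proof.* Take $t$ from Lemma A.7(a), and fix a unit vector $h$. Count the observations in the sum for which $\|P_{m,v}h\|\ge t$. This count is Poisson with mean $\mu\ge(1-2\beta)\kappa\log n$. It is below $\zeta\mu$ with probability at most $e^{-\mu}(e/\zeta)^{\zeta\mu}$, which is at most $n^{-\kappa'}$ for a small constant $\zeta$.

All matrices $P_{m,v}$ in the sum have norm at most $C$. A union bound over a $t/(2C)$-net of the unit sphere gives $H_v^G\succeq\frac14\zeta\kappa't^2\log n\cdot I$ with the stated probability. ∎

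Suppose (3) uses $D$ observations, and $\|\hat P_{m,v}-P_{m,v}\|\le\nu$ on each. Let $H$ be the corresponding sum of the true matrices. The least-squares formula and Weyl's inequality give

$$\|\hat a_v-a_v\|\le\sqrt{\frac{D}{\lambda_{\min}(\hat H_v)}}\,\big(\eta+\nu\|a_v\|\big),\qquad \sqrt{\lambda_{\min}(\hat H_v)}\ge\sqrt{\lambda_{\min}(H)}-\nu\sqrt D. \tag{9}$$

#### A.3.8 Combining the steps

*Proof of Theorem A.4.* Choose $\beta$ with $(1-2\beta)(1+\varepsilon/2)>1+\varepsilon/4$. Apply Proposition A.13 with rate $\varepsilon/20$, and then draw a batch of rate $1+\varepsilon/2$. W.h.p. these batches use fewer than $N$ observations.

By Lemma A.15 with $\kappa'=1+\varepsilon/4$, w.h.p. every level has $H_v^G\succeq c_0\log n\cdot I$. Refit every level by (3) on the observations defining $H_v^G$, using the estimates in (7) for the other parameters.

In (9) we have $D\le C\log n$ and $\nu\le C\tau$. Hence $\|\hat a_v-a_v\|\le C(\eta+\tau\|a_v\|)$ for all $v$. Multiplying out (1) gives

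$$\|\hat w_m-w_m\|\le C(\tau+\eta)\prod_{v\in m}(1+\|a_v\|).$$

Undoing the bounded rescaling changes only $C$. Choose $\tau$ and then $\eta_0$ small. The running time is dominated by $O(1)$ eliminations, each with $O(n\log n)$ equations in $O(n)$ unknowns. ∎

*Proof of Theorem A.3(a).* Every level must occur by time $N^*$. So $N^*\ge(1-\varepsilon)n\log n$ w.h.p., by the coupon collector bound. Lemma A.15 with $G=\{v:\|a_v\|\le T\}$, $T$ large, $\kappa=1+\varepsilon/2$ and $\kappa'=1+\varepsilon/4$ gives $N^*\le(1+\varepsilon)n\log n$ w.h.p.

If $N<N^*$, then $H_v(N)h=0$ for some $v$ and some $h\ne0$. Replacing $a_v$ by $a_v+h$ preserves every observed head. By Lemma A.7(a), it changes some other head. ∎

*Proof of Theorem A.3(b).* The algorithm ignores all observations after the first $2n\log n$. Apply Proposition A.13 and Lemma A.14 with $\kappa=1/100$ and $\beta=1/50$. The core satisfies $|V\setminus G'|\le n/40$. Draw a seventh batch, of rate $0.8$. W.h.p. the seven batches use fewer than $0.9\,n\log n$ observations, and $0.9\,n\log n\le N^*\le2n\log n$.

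Call $v\notin G'$ *starved* if $\lambda_{\min}(H_v^{G'})<c_0\log n$ in the seventh batch. By Lemma A.15, this has probability at most $Cn^{-3/4}$. We claim that w.h.p. no observation used by the algorithm contains two starved levels.

Condition on the first six batches. Whether $v$ is starved depends only on the seventh-batch counts of domains whose sole level outside $G'$ is $v$. These events are therefore independent over $v$.

Let $\mathcal P$ be the set of pairs of levels outside $G'$ that occur together in the seven batches or in the next $2n\log n$ draws. It depends on the seventh batch only through domains with at least two levels outside $G'$. So it is independent of the starvation events. Since $|\mathcal P|=O(n\log n)$ w.h.p., the claim fails with probability at most $O(n\log n\cdot n^{-3/2})+o(1)=o(1)$.

After $\ell$ refinement steps, the algorithm makes two passes.

1. For each $v\notin G'$, form (3) from the observations defining $H_v^{G'}$. Accept the result if $\hat H_v\succeq\frac{c_0}2\log n\cdot I$.
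2. Fit each remaining level by (3), using all retained observations through it.

The moment bound gives $\|a_v\|\le Cn^{1/8}$. By (9), for $\ell\ge C\log n$ the first pass accepts every level that is not starved, and every accepted estimate has error at most $n^C(1-c)^\ell$.

By the claim, each observation in the second pass has all its other levels already estimated. Since $N\ge N^*$, the true matrix $H$ in (9) satisfies $\lambda_{\min}(H)\ge c\lambda^*$, where $c$ accounts for the rescalings. By (9) again, all embeddings and all heads have error at most $n^C(1-c)^\ell/\sqrt{\lambda^*}$ once this quantity is below one. The stated choice of $\ell$ makes it at most $\xi$. Refinement adds $O(\ell n\log n)$ operations to the count in Theorem A.4. ∎

### A.4 Proof of the Corollaries

*Proof of Corollary A.5.* The Carbery–Wright inequality [24] states that a nonzero polynomial $p$ of degree $D$ in standard Gaussians satisfies $\mathbb P(|p|\le t\|p\|_{L^2})\le CDt^{1/D}$.

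For $\|Q\|_F=1$, the variable $a_v^\top Qa_v$ has variance at least $2\rho^4$. Hence $\mathbb P(|a_v^\top Qa_v|\le t)\le C\sqrt t/\rho$. The sets $\{a:|a^\top Qa|\le t\}$ form a class of bounded VC dimension. By symmetrization, w.h.p. all their empirical frequencies are within $n^{-1/3}$ of their means. So Assumption A.2 holds with $\omega(t)=C\sqrt t/\rho+t^{1/3}$. Assumption A.1 holds w.h.p. by Chebyshev's inequality.

Each distinct entry adds at most one to the rank of $H_v$. Conversely, take $R$ distinct entries through $v$, and let $p$ be the determinant of their vectors $z_{m\setminus v}$. Set $a_{v',r}=1$ when $v'$ belongs to the $r$-th entry, and $a_{v',r}=0$ otherwise. The matrix becomes the identity, so $p$ is a nonzero polynomial. It is therefore nonzero almost surely, which proves the description of $N^*$.

Since $q\ge3$, w.h.p. no entry repeats among $2n\log n$ draws. Collecting $R$ copies of each of $n$ coupons takes $n\log n+(R-1)n\log\log n+O_P(n)$ draws [25]. Taking the maximum over the $q$ factors gives the formula.

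The polynomial $p$ is homogeneous, has bounded degree and has integer coefficients. Its top-degree part in the variables $g_v$ thus gives $\|p\|_{L^2}\ge c$. Apply the Carbery–Wright inequality to the first $R$ distinct entries through each level. W.h.p. all $qn$ determinants are at least $n^{-C}$ in absolute value. The matrix entries are polynomially bounded, so $\lambda^*\ge n^{-C}$. Theorem A.3 now applies. ∎

*Proof of Corollary A.6.* For each of the first $n$ observed domains, let $g_m=\frac1L\sum yx$ and $\sigma_m^2=\|w_m\|^2+\sigma^2\le C$. Conditionally on the labels,

$$g_m=\gamma_mB^*Uz_m+\zeta_m,\qquad \gamma_m=\frac{\sum y^2}{L\sigma_m^2},$$

where we set $\gamma_m=1$ if $\sigma_m=0$. The $\zeta_m$ are independent centered Gaussian vectors with covariance at most $(\gamma_m\sigma_m^2/L)I$. W.h.p. all $\gamma_m$ lie in $[1/2,2]$, and the $d\times n$ matrix $[\zeta_m]$ has norm at most $C\sqrt{(d+n)/L}$.

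Let $\hat B$ hold the top $k$ left singular vectors of $[g_m]$. The signal has rank at most $k$, so

$$\big\|(I-\hat B\hat B^\top)B^*U[\gamma_mz_m]\big\|\le2\|[\zeta_m]\|.$$

Lemma A.7(b) and the Schur product theorem give $\mathbb E\,z_mz_m^\top\succeq cI$. So w.h.p. $[\gamma_mz_m]$ has least singular value at least $c\sqrt n$. It follows that

$$\|(I-\hat B\hat B^\top)B^*U\|\le C\sqrt{(1+d/n)/L}. \tag{10}$$

In particular, $U'=\hat B^\top B^*U$ satisfies Assumption A.1 with $2K$ in place of $K$.

In each later domain, $y$ equals $(\hat B^\top x)^\top U'z_m$ plus independent Gaussian noise of bounded variance. W.h.p. every pooled design has Gram matrix at least $\frac L2I_k$. Gaussian tails then show that every least-squares report is within $C\sqrt{\log n/L}$ of $U'z_m$, and this is at most $\eta_0$ for the stated $L$.

For the analysis, replace any report violating this bound by the true head. Each new domain remains independent of the past, and w.h.p. nothing is replaced. Apply Theorem A.4 to the heads $U'z_m$, with $\varepsilon/2$ and accuracy $\delta/(2(1+K)^q)$. This gives $\|\hat w_m-U'z_m\|\le\delta/2$ for every $m$. By (10), the part of $B^*w_m$ outside the range of $\hat B$ also has norm at most $\delta/2$. ∎
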